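# Rates of convergence for convex families of quantum states and Kolmogorov's entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a convex family of states of a $d$-dimensional quantum system, of which $n$ independent copies may be measured jointly, and let the loss be any seminorm. We show that the minimax risk lies between $a_n/48$ and $\Gamma a_n$. Here $a_n$ solves an entropy equation involving one copy only, and $\Gamma=n^{o(1)}$ whenever $\log d=n^{o(1)}$. In this range, therefore, the lower bound given by the inequalities of Fano and Holevo always has the right exponent. The same holds in infinite dimension under a moment condition, for losses dominated by the trace norm. Under that condition, and without convexity, we also determine the best exponent of robust estimators in trace norm.

*Key words and phrases.* Quantum state estimation, minimax rates, Kolmogorov's entropy, Holevo information, robustness.

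## 1. Introduction

Yatracos (1985) proved that an $L_1$-totally bounded family of probability measures can be estimated robustly at the rate which solves $\log N(a)=na^2$, where $\log N(a)$ is the entropy of the family. He noted that this rate is minimax under additional regularity conditions. One would like an equation of this kind which gives the true rate of a model. The need is greatest when the observations are quantum systems. There is then no empirical measure, and the statistician must choose the measurement as well as the estimator.

We give such an equation for convex quantum models. Let $N(a,r)$ be the largest size of an $a$-separated subset of the model whose Holevo information is at most $r$, and put

$$a_n=\inf\{a>0:\ \log N(a,r)\le nr\ \text{ for all } r>0\}. \tag{1}$$

For every convex model in dimension $d$ and every seminorm, the minimax risk $R_n$ satisfies

$$\frac{a_n}{48}\le R_n\le a_n\exp\{C(\lambda+\sqrt{\lambda\log n})\},\qquad \lambda=\log\log(4nd),$$

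with $C$ universal. The lower bound is standard. The difficulty in the upper bound is that Holevo information can be locked: it may greatly exceed what any measurement reveals, and measuring can destroy it. We show that a measurement on several copies recovers it, at a small loss per copy. The resulting estimators use joint measurements, and no computational efficiency is claimed.

Section 2 contains the definitions, the lower bound and a review of earlier work. Section 3 contains the upper bound and two nonparametric examples. Section 4 treats robust estimation in models which need not be convex, and Section 5 discusses the assumptions.

## 2. Notations. Definitions. Earlier work

A *state* is a positive operator of trace one on a separable Hilbert space. A *measurement* is a finite family of positive operators $E_z$ with sum $I$. In the state $\rho$, its outcome is $z$ with probability $\operatorname{Tr}\rho E_z$. An estimator $\hat\rho$ is a state-valued function of the outcome of a measurement on $\rho^{\otimes n}$. Probability measures on a countable set are the special case of diagonal states.

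We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The loss is a seminorm $\|\cdot\|$ on Hermitian trace class operators, and

$$R_n(M)=\inf_{\hat\rho}\sup_{\rho\in M}\mathbb E_\rho\|\hat\rho-\rho\|.$$

An example is $\sup_{A\in\mathscr A}|\operatorname{Tr}A(\hat\rho-\rho)|$, for any bounded class $\mathscr A$ of observables.

Logarithms are natural. Entropy and mutual information are denoted by $H$ and $I(\cdot\,;\cdot)$, and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. We use their standard properties (Ohya and Petz, 1993; Wilde, 2017): the chain rule, data processing, subadditivity of $H$, convexity of $D$, the bound $I(U;B|A)\le 2H(B)$, and

$$\tfrac12\|\rho-\sigma\|_1^2\le D(\rho\|\sigma),\qquad \|\sqrt\rho-\sqrt\sigma\|_2^2\le D(\rho\|\sigma), \tag{2}$$

$$H(\rho)\le-\operatorname{Tr}\rho\log\tau\qquad\text{if }\tau\ge0,\ \operatorname{Tr}\tau\le1. \tag{3}$$

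**Definition.** A finite set $F$ of states with mean $\bar\rho$ has *Holevo information*

$$\chi(F)=|F|^{-1}\sum_{\rho\in F}D(\rho\|\bar\rho).$$

Let $N(a,r)$ be the supremum of $|F|$ over all $F\subset M$ with mutual distances exceeding $a$ and $\chi(F)\le r$. Define $a_n=a_n(M)$ by (1).

Equivalently, $a_n(M)$ is the supremum of the least distance within $F$, over finite $F\subset M$ with $n\chi(F)<\log|F|$. It is zero if there is no such $F$. Replacing $\bar\rho$ by another state can only increase the sum defining $\chi$. In particular $\chi\le\log d$ in dimension $d$.

For $0<t\le1$, the set $tF+(1-t)\bar\rho$ has information at most $t\chi(F)$. Any pair has information at most $\log2$. Hence, for convex $M$,

$$a_k\le (n/k)\,a_n\quad(k\le n),\qquad \operatorname{diam}M\le na_n. \tag{4}$$

**Lemma 1** (Fano, Holevo). *For every $M$, $R_n(M)\ge a_{6n}(M)/8$. If $M$ is convex, $R_n(M)\ge a_n(M)/48$.*

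**Proof.** Let $F\subset M$ have $m$ elements, least distance $a$, and $6n\chi(F)<\log m$. Draw $\rho$ uniformly from $F$. By Holevo's (1973) inequality, any outcome carries information at most $n\chi(F)$ about $\rho$.

Let $p$ be the probability that the point of $F$ nearest to $\hat\rho$ is not $\rho$. Fano's inequality gives $\frac56\log m\le h(p)+p\log(m-1)$, where $h$ is the binary entropy. This fails for $p\le1/4$ and $m\ge2$, so the risk is at least $a/8$. The second statement follows from (4). ∎

For probability measures, entropy bounds go back to Le Cam (1973), Birgé (1983) and Yatracos (1985). Yang and Barron (1999) gave conditions under which global entropy determines the minimax rate. For convex models, matching bounds were obtained by Donoho and Liu (1991) for linear functionals, and by Shrotriya and Neykov (2022) for bounded densities in $L_2$.

For quantum states, rates have been studied model by model; see Haah et al. (2017), O'Donnell and Wright (2016) and Butucea, Guţă and Nussbaum (2018). General upper bounds come from selection among $N$ states to accuracy $a$ in trace norm. Bădescu and O'Donnell (2021) do this with about $(\log N)^3/a^2$ copies. The shadow tomography theorems of Jeronimo, Huang and Liu (2026) and Grewal et al. (2026) give $(\log N)^2/a^2$. That of Chen, O'Donnell, Pelecanos and Wright (2026) gives about $\sqrt{\log d}\,\log N/a^3$. When the entropy is a power of $1/a$, all these bounds lose a power of $n$ against Yatracos's equation, which can itself lose a power of $n$ (see example (ii) below). Chen, Gong and Zhou (2026) characterize the cost of estimating a given class of observables, for measurements on few copies and sufficiently high precision.

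Below, $d,n,x\ge2$, and $\Gamma(x)$ denotes a factor of the form

$$\Gamma(x)=\exp\{C(\lambda+\sqrt{\lambda\log x})\},\qquad\lambda=\log\log(4xd)>1.$$

The constant $C$ in $\Gamma$ is universal and may change from line to line.

## 3. Construction of estimates

Until the Corollary all spaces are finite dimensional. Complex powers of a positive operator are taken on its support and are zero elsewhere.

We begin with a Hilbert–Schmidt form of the recovery inequality for relative entropy. The interpolation method is that of Wilde (2015) and Junge et al. (2018).

**Lemma 2.** *Let $\omega,\sigma$ be states of a system $AB$ with $\operatorname{supp}\omega\subset\operatorname{supp}\sigma$, and let $\omega_A,\sigma_A$ be their marginals. For real $y$ put*

$$V(y)=\omega^{1/2+iy}\sigma^{-1/2-iy},\qquad V'(y)=\omega_A^{1/2+iy}\sigma_A^{-1/2-iy}\otimes I_B.$$

*Then*

$$\int_{\mathbb R}\|(V(y)-V'(y))\sigma^{1/2}\|_2^2\,\frac{\pi\,dy}{2\cosh^2\pi y}\le D(\omega\|\sigma)-D(\omega_A\|\sigma_A).$$

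**Proof.** Call the right side $\Delta$, and let

$$f(z)=\operatorname{Tr}\big[\omega^{1-z}(\omega_A^z\sigma_A^{-z}\otimes I)\sigma^z\big].$$

This is a finite linear combination of functions $e^{cz}$ with $c$ real, so it is entire and bounded on $0\le\operatorname{Re}z\le1/2$. The support of $\omega$ lies in those of $\omega_A\otimes I$, $\sigma_A\otimes I$ and $\sigma$. Therefore $f(0)=1$ and $f'(0)=-\Delta$.

On the imaginary axis $f$ is the trace of $\omega$ times a contraction, so $|f|\le1$ there. The operators $V(y)\sigma^{1/2}$ and $V'(y)\sigma^{1/2}$ are Hilbert–Schmidt unit vectors with inner product $f(1/2+iy)$. Thus the harmonic function $g=1-\operatorname{Re}f$ satisfies

$$g(iy)\ge0,\qquad g(1/2+iy)=\tfrac12\|(V(y)-V'(y))\sigma^{1/2}\|_2^2.$$

Poisson's formula for the strip gives, for $0<t<1/2$,

$$g(t)\ge\int_{\mathbb R}\frac{\sin2\pi t}{\cosh2\pi y+\cos2\pi t}\,g(1/2+iy)\,dy.$$

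Divide by $t$, let $t\downarrow0$, and use Fatou's lemma. ∎

Now let $\theta$ have a prior $(\pi_\theta)$ with finite support. Given $\theta$, let $X_1,X_2,\dots$ be independent systems in the state $\rho_\theta$ on $\mathbb C^d$, and write $X^k=X_1\cdots X_k$. A *label* is a function $U$ of $\theta$. Its entropy may be much smaller than that of $\theta$, and the systems need not be independent given $U$. Put

$$\chi_k=I(U;X^k),\qquad A_k=\sup I(U;Z),$$

where $Z$ ranges over the outcomes of measurements on $X^k$. Then $A_k\le\chi_k\le H(U)$, and $\chi_k$ is nondecreasing with $\chi_0=0$.

The accessible information $A_k$ can be far below $\chi_k$ (DiVincenzo et al., 2004). The next lemma shows that the information in the first copies becomes accessible once an additional copy adds little.

**Lemma 3.** *For $1\le r\le k$ and $0<\eta\le1/2$,*

$$\chi_r\le A_k+r\big\{(\chi_k-\chi_{k-1})\log(d^2/\eta)+2\eta\big\}.$$

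The proof uses two earlier ideas. Jeronimo, Huang and Liu (2026) analysed the recovery measurement of a mixture of product states. Chen, O'Donnell, Pelecanos and Wright (2026), following Pickl (2011), measured disturbance by the number of purified copies which have left their initial state.

**Proof.** Let $p_u=P(U=u)$, let $\omega_u$ be the state of $X^k$ given $U=u$, and let

$$S=\sum_up_u\omega_u=\sum_\theta\pi_\theta\rho_\theta^{\otimes k}.$$

Apply Lemma 2 to $\omega_u$ and $S$, with $B=X_k$, and average over $u$. The right sides average to $\Delta=\chi_k-\chi_{k-1}$. The weight in Lemma 2 is a probability density, so there is one $y$ for which the corresponding operators satisfy

$$\sum_up_u\|(V_u-V_u')S^{1/2}\|_2^2\le\Delta. \tag{5}$$

Choose a purification $\psi_\theta\in\mathbb C^d\otimes\mathbb C^d$ of each $\rho_\theta$, and let $V_u,V'_u$ act on the first factors of $\psi_\theta^{\otimes k}$. Put

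$$\varphi_{u\theta}=(p_u\pi_\theta)^{1/2}V_u\psi_\theta^{\otimes k}.$$

Define auxiliary classical variables $(U',Y)$ and systems $W_1,\dots,W_k$ of dimension $d^2$ as follows. With probability $\|\varphi_{u\theta}\|^2$ we have $(U',Y)=(u,\theta)$, and $W^k$ is then in the pure state proportional to $\varphi_{u\theta}$. This construction has three properties.

First, $V_uSV_u^*=\omega_u$. Hence the probabilities sum to one, and $U'$ together with the first factors of $W^k$ has the same joint state as $(U,X^k)$.

Second, $\|\varphi_{u\theta}\|^2=p_u\operatorname{Tr}\omega_uE_\theta$, where

$$E_\theta=\pi_\theta S^{-1/2-iy}\rho_\theta^{\otimes k}S^{-1/2+iy}.$$

The $E_\theta$, together with the projection on the kernel of $S$, form a measurement. Hence $I(U';Y)\le A_k$.

Third, let $\Pi_\theta=I-\psi_\theta\psi_\theta^*$ act on $W_k$. Since $V_u'$ acts trivially on $W_k$, we have $\Pi_\theta V_u'\psi_\theta^{\otimes k}=0$. By (5),

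$$\sum_{u,\theta}\|\Pi_\theta\varphi_{u\theta}\|^2\le\sum_{u,\theta}p_u\pi_\theta\|(V_u-V_u')\psi_\theta^{\otimes k}\|^2\le\Delta.$$

Given $Y=\theta$, apply (3) with $\tau=(1-\eta)\psi_\theta\psi_\theta^*+\eta d^{-2}\Pi_\theta$. Averaging gives

$$H(W_k|Y)\le\Delta\log(d^2/\eta)+2\eta.$$

The same bound holds for every $W_j$, because $V_u$ commutes with permutations of the copies.

By the first property, and because $U'$ and $Y$ are classical,

$$\chi_r\le I(U';YW^r)\le I(U';Y)+\sum_{j\le r}H(W_j|Y).$$

The other two properties finish the proof. ∎

**Theorem 1.** *For every finite prior on states of $\mathbb C^d$, every label $U$ and every $x\ge2$, there is a measurement on at most $x\Gamma(x)$ copies whose outcome $Z$ satisfies*

$$I(U;X|Z)\le\frac{H(U)+1}{x},$$

*where $X$ is a further, unmeasured copy.*

For commuting states this follows from the chain rule, with $Z$ an initial segment of the sample. That is the conditioning argument of Raghavendra and Tan (2012), which Brandão and Harrow (2013) applied to measured quantum systems. In Theorem 1 the conditioning variable is classical while $X$ remains quantum.

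**Proof.** Fix integers $Q,J\ge2$, and put $m=Q^J$ and $\Lambda=\log(2md^2)$.

*Step 1.* Suppose that a prior, with $H=H(U)$, satisfies

$$A_k\le(H+1)k/m\qquad\text{for all }k\le m. \tag{6}$$

Write $\phi(r)=\chi_r/r$. If $Qr\le m$, some $k\in(r,Qr]$ has

$$\chi_k-\chi_{k-1}\le\frac{\chi_{Qr}}{(Q-1)r}\le2\phi(Qr).$$

Lemma 3 with $\eta=1/(2m)$ then gives

$$\phi(r)\le\frac{Q(H+1)+1}{m}+2\Lambda\phi(Qr).$$

Use this for $r=1,Q,\dots,Q^{J-1}$. Since $\phi(m)\le H/m$, we obtain

$$\chi_1\le(Q+1)(2\Lambda)^J(H+1)/m. \tag{7}$$

*Step 2.* We measure successive blocks of fresh copies. After each block the posterior is again a finite prior on the same states. Let $H$ now be the posterior entropy of $U$, and let $t$ be the number of copies used.

Stop if $t\ge m\Lambda$ or if the posterior satisfies (6). Otherwise perform a measurement on some $k\le m$ fresh copies which gives information greater than $(H+1)k/m$ about $U$. The procedure uses at most $2m\Lambda$ copies. Let $Z$ be the list of all its outcomes.

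A step multiplies $H+1$ by at most $1-k/m$ in conditional expectation. Hence $(H+1)e^{t/m}$ is a supermartingale, and

$$P(t\ge m\Lambda\text{ at the end})\le(H(U)+1)/(2md^2).$$

On this event use $\chi_1\le\log d$, and off it use (7). The final $H$ has expectation at most $H(U)$, so

$$I(U;X|Z)\le2Q(2\Lambda)^J\,\frac{H(U)+1}{m}. \tag{8}$$

*Step 3.* With $\lambda=\log\log(4xd)$, take

$$j=\big\lceil(\log x/\lambda)^{1/2}\big\rceil,\qquad J=j+1,\qquad Q=\lceil x^{1/j}e^{13\lambda}\rceil.$$

Then $m\le x^{1+1/j}e^{28j\lambda}$ and $j\lambda\le\lambda+\sqrt{\lambda\log x}\le2e^\lambda$. Consequently $\Lambda\le60e^\lambda$ and $2m\Lambda\le x\Gamma(x)$. Moreover

$$2(2\Lambda)^J\le(8\Lambda^2)^j\le e^{13j\lambda}\le Q^j/x.$$

So (8) is at most $(H(U)+1)/x$. ∎

We now use Theorem 1 repeatedly, each time replacing the label by one of much smaller entropy. For a family $\mathscr P$ of states, let $\mathscr P^{[t]}$ be the union of the convex hulls of the subsets of $\mathscr P$ with diameter at most $t$.

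**Proposition 1.** *Let $\mathscr P$ be any family of states on $\mathbb C^d$. Suppose that, for some $\ell\ge0$ and $b>0$,*

$$a_n(\mathscr P^{[t]})\le\ell t+b\qquad\text{for all }t\ge0.$$

*Let $J\ge1$ be an integer and $x=256\,n(n\log d)^{1/J}$. There is an estimator on $Jx\Gamma(x)$ copies, with values in the convex hull of $\mathscr P$, such that*

$$\sup_{\rho\in\mathscr P}P_\rho\big[\|\hat\rho-\rho\|>(2\ell+2)^{J+1}b\big]\le1/4.$$

**Proof.** First fix a finite prior on $\mathscr P$. For $i=0,\dots,J$ we construct outcomes $Z^i=(Z_1,\dots,Z_i)$, a label $U_i$ which is a function of $(\theta,Z^i)$, and a centre $c_i$ which is a function of $(U_i,Z^i)$. They will satisfy $\|\rho_\theta-c_i\|\le\varepsilon_i$ almost surely, where

$$\varepsilon_0=b,\qquad \varepsilon_{i+1}=(2\ell+2)\varepsilon_i+b.$$

Put $H_i=H(U_i|Z^i)$.

To start, take a maximal subset of the support with mutual distances exceeding $b$. Its information is at most $\log d$, so it has at most $d^n$ elements. Let $U_0=c_0$ be its point nearest to $\rho_\theta$. Then $H_0\le n\log d$.

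Given $Z^i$, apply Theorem 1 to the posterior and the label $U_i$, using fresh copies. Call the outcome $Z_{i+1}$, and put

$$\alpha=\mathbb E[\rho_\theta|U_i,Z^{i+1}],\qquad\mu=\mathbb E[\rho_\theta|Z^{i+1}],\qquad K=\lfloor2nD(\alpha\|\mu)\rfloor.$$

Since $\mathbb ED(\alpha\|\mu)=I(U_i;X|Z^{i+1})$, we have $\mathbb EK\le2n(H_i+1)/x$. All the states averaged in $\alpha$ are within $\varepsilon_i$ of $c_i$. Hence $\|\rho_\theta-\alpha\|\le2\varepsilon_i$ and $\alpha\in\mathscr P^{[2\varepsilon_i]}$.

For each value of $(Z^{i+1},K)$, choose among the possible values of $\alpha$ a maximal set $F$ with mutual distances exceeding $2\ell\varepsilon_i+b$. Comparison with $\mu$ gives $\chi(F)\le(K+1)/(2n)$, so the hypothesis implies $\log|F|\le(K+1)/2$. This forces $|F|=1$ when $K=0$. Thus $\log|F|\le K$ in every case.

Let $c_{i+1}$ be the point of $F$ nearest to $\alpha$, and let $U_{i+1}=(K,c_{i+1})$. Then $\|\rho_\theta-c_{i+1}\|\le\varepsilon_{i+1}$. Comparison with the geometric law of ratio $e^{-3}$ in (3) gives $H(K)\le3\mathbb EK+1/16$. Therefore

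$$H_{i+1}\le4\mathbb EK+\tfrac1{16}\le q(H_i+1)+\tfrac1{16},\qquad q=\frac{8n}{x}=\frac{(n\log d)^{-1/J}}{32}.$$

It follows that

$$H_J\le q^Jn\log d+\frac{q+1/16}{1-q}<\frac14.$$

Report the centre belonging to the most probable value of $U_J$ given $Z^J$. Any discrete law $p$ satisfies $1-\max p\le H(p)$. So the error exceeds $\varepsilon_J$ with probability less than $1/4$.

It remains to remove the prior. Round the estimate to a fixed finite $b$-net of the convex hull of $\mathscr P$, noting that $\varepsilon_J+b\le(2\ell+2)^{J+1}b$. The measurements with outcomes in this net form a compact convex set, on which each failure probability is continuous and affine. By the minimax theorem, for each finite subset of $\mathscr P$ one of them fails with probability at most $1/4$ throughout that subset. By compactness, one of them does so throughout $\mathscr P$. ∎

The failure probability can be reduced in the usual way. Make $T$ independent repetitions, and choose an estimate which is within twice the stated error bound of more than half of the estimates (or the first estimate, if there is none). By Hoeffding's inequality, its error exceeds three times the bound with probability at most $e^{-T/8}$.

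**Theorem 2.** *For every convex family $M$ of states on $\mathbb C^d$, every seminorm and every $n\ge2$,*

$$a_n(M)/48\le R_n(M)\le\Gamma(n)\,a_n(M).$$

**Proof.** The lower bound is Lemma 1. For the upper bound we may assume $\operatorname{diam}M>0$. By convexity, $M^{[t]}=M$.

Take $J=\lceil\sqrt{\log(n\log d)}\rceil$ and $T=\lceil8\log n\rceil$. For $2\le k\le n$, apply Proposition 1 with $k$ in place of $n$, $\ell=0$ and $b=a_k$, and repeat it $T$ times. Here $x\le256e^Jk$. So the number of copies is at most $k\Gamma_0$, where $\Gamma_0\ge1$ is a factor of the form $\Gamma(n)$. The estimate lies in $M$, and its risk is at most

$$3\cdot2^{J+1}a_k+(\operatorname{diam}M)/n.$$

If $n\ge2\Gamma_0$, take $k=\lfloor n/\Gamma_0\rfloor$. By (4), the risk is at most $(12\cdot2^J\Gamma_0+1)a_n\le\Gamma(n)a_n$. If $n<2\Gamma_0$, then (4) gives $R_n\le\operatorname{diam}M\le2\Gamma_0a_n$. ∎

In infinite dimension we assume a moment condition: for some orthonormal basis $(e_k)$ and some $s>0$, $L<\infty$,

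$$\sum_{k\ge1}k^s\langle e_k,\rho e_k\rangle\le L\qquad\text{for all }\rho\in M. \tag{9}$$

**Corollary.** *Let $M$ be convex and satisfy (9). If $\|\cdot\|\le\|\cdot\|_1$, then $a_n/48\le R_n\le n^{o(1)}a_n$.*

**Proof.** Again assume $\operatorname{diam}M>0$. Let $B$ be an auxiliary system with orthonormal basis $(f_k)_{k\ge0}$. Consider the isometry which sends $e_k$ to $e_k\otimes f_0$ for $k\le d$, and to $e_{d+1}\otimes f_k$ for $k>d$. Discarding $B$ gives a channel $\Phi_d$ into dimension $d+1$. By the Cauchy–Schwarz inequality, if $Ld^{-s}\le1$,

$$\sup_{\rho\in M}\|\Phi_d\rho-\rho\|_1\le\delta:=3(Ld^{-s})^{1/2}. \tag{10}$$

Apply (3) with weights $1-1/d$ on $f_0$ and $k^{-2}$ on $f_k$, $k>d$. It shows that $H(B)=O(d^{-1}+d^{-s/2})$ uniformly on $M$. We can thus choose $d$ polynomial in $n$ so that $2nH(B)\le\log2$ and $\delta\le(\operatorname{diam}M)/n\le a_n(M)$.

Let $F'\subset\Phi_dM$ have least distance $a$ and $n\chi(F')<\log|F'|$. Choose one preimage of each element, forming $F\subset M$. Its least distance is at least $a-2\delta$. The chain rule and $I(U;B|A)\le2H(B)$ give $n\chi(F)<2\log|F|$. Shrinking $F$ by one half towards its mean shows that

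$$a_n(\Phi_dM)\le2a_n(M)+2\delta.$$

Now apply $\Phi_d$ to every copy, and use Theorem 2 and (10). ∎

*Some applications.* The following bound is convenient for computing $a_n$.

**Lemma 4.** *Let $M$ be convex. Suppose the seminorm factors through a real space of dimension $q$, and $\|\rho-\rho'\|^2\le vD(\rho\|\rho')$ on $M$. Then $a_n\le C(vq/n)^{1/2}$, with $C$ universal.*

**Proof.** Let $F$ have least distance $a>0$ and $n\chi(F)<\log|F|$. Put $u=v\chi(F)/a^2$, so that the mean squared distance to $\bar\rho$ is at most $ua^2$. The two points nearest to $\bar\rho$ show that $u\ge1/4$. At least half of $F$ lies within $a\sqrt{2u}$ of $\bar\rho$, so comparison of volumes gives $|F|\le2(1+2\sqrt{2u})^q$. Hence $n\chi(F)<\log|F|\le C^2qu$, which is the assertion. ∎

In both examples the loss is the trace norm, and constants may depend on the model. Let $P_i$ project on the span of the $e_k$ with $2^i\le k<2^{i+1}$.

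For the upper bounds we estimate some of the blocks $P_i\rho P_j$ with $i\le j\le\nu=O(\log n)$, together with their adjoints, and put the others equal to zero. We divide the copies equally among these blocks and apply Theorem 2 to $\Phi_dM$, with $d=2^{\nu+1}$ and the seminorm $\|P_i\,\cdot\,P_j\|_1$. By Lemma 4 each block has risk at most

$$n^{o(1)}(v\,2^{i+j}/n)^{1/2}. \tag{11}$$

Replacing the assembled matrix by a nearly closest state costs a constant factor.

(i) *Bounded energy.* Let $M$ consist of all states satisfying (9), with $L>1$. Then

$$R_n=n^{-s/(2s+2)+o(1)}.$$

Indeed, $\|P_i\rho P_j\|_1\le(\operatorname{Tr}\rho P_i\operatorname{Tr}\rho P_j)^{1/2}\le L2^{-s(i+j)/2}$, and (2) allows $v=2$. Keeping the blocks with $i+j\le\nu$ gives risk at most $n^{o(1)}\{2^{-s\nu/2}+(2^\nu/n)^{1/2}\}$. Take $2^\nu\asymp n^{1/(s+1)}$.

For the lower bound use the pure states with vectors $(1-\tau^2)^{1/2}e_1+\tau w$, where $\tau^2=cq^{-s}$. Let $w$ range over $e^{cq}$ unit vectors in the span of $e_2,\dots,e_q$ with mutual distances at least $1/2$. These states are $c\tau$-separated. Their information is the entropy of their mean, which is at most $C\tau^2\log q$. Lemma 1 applies when $q^{s+1}$ is a large multiple of $n\log n$.

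A bound on the mean photon number of $p$ optical modes corresponds to $s=1/p$. For fixed $p$ and a fixed positive bound, $a^{-2p-2+o(1)}$ copies are therefore necessary and sufficient for accuracy $a$. For mixed states, Mele et al. (2024) gave upper and lower bounds with different exponents.

(ii) *Dominated states.* Let $\sigma e_k=\sigma_ke_k$ with $\sigma_k\propto k^{-\beta}$, $\beta>1$, and let $M=\{\rho:\rho\le2\sigma\}$. Then

$$R_n=n^{-\gamma/(\beta+1)+o(1)},\qquad\gamma=\min(\beta-1,\ \beta/2).$$

Here $\|P_i\sqrt\rho\|_\infty\le C2^{-\beta i/2}$. For $i\le j$ a block has rank at most $2^i$, so $\|P_i\rho P_j\|_1\le C2^{i-\beta(i+j)/2}$. The identity

$$\rho-\rho'=\sqrt\rho\,(\sqrt\rho-\sqrt{\rho'})+(\sqrt\rho-\sqrt{\rho'})\sqrt{\rho'}$$

and (2) allow $v=C2^{(1-\beta)i}$. Keep the blocks with $j\le\nu$, where $2^\nu\asymp n^{1/(\beta+1)}$. The omitted blocks and the terms (11) both sum to at most $n^{o(1)}2^{-\gamma\nu}$.

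For the lower bound take $i<j$, with $j$ large. A random $2^i\times2^j$ matrix of signs has expected operator norm $O(2^{j/2})$ (Vershynin, 2018). So at least half of these matrices have norm at most $C2^{j/2}$. Greedy selection among them gives $\exp(c2^{i+j})$ matrices, any two differing in at least a quarter of their entries. After rescaling they are contractions $G=P_iGP_j$ with

$$\|G-G'\|_1\ge\tfrac12\|G-G'\|_2^2\ge c2^i.$$

For small $c$, the states $\sigma+\xi$ with $\xi=c2^{-\beta(i+j)/2}(G+G^*)$ lie in $M$. Operator concavity of the logarithm gives

$$D(\sigma+\xi\|\sigma)\le\sum_{k\ne l}|\xi_{kl}|^2\frac{\log\sigma_k-\log\sigma_l}{\sigma_k-\sigma_l}\le Cj2^{i-\beta j}.$$

Thus Lemma 1 applies when $2^{(\beta+1)j}$ is a large multiple of $n\log n$. The separation is of order $2^{i-\beta(i+j)/2}$, and the choices $i=0$ and $i=j-1$ give the stated rate.

The packing with $i=j-1$ also shows that the global entropy is at least of order $a^{-2/(\beta-1)}$. Yatracos's equation therefore gives at best $n^{-(\beta-1)/(2\beta)}$, which is slower for every $\beta>1$. At $\beta=2$ its exponent is $1/4$, while the true exponent is $1/3$.

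## 4. Robustness

In this section the loss is the trace norm and $M$ need not be convex. Let $M(t)$ be the set of states at distance at most $t$ from $M$. We use the notion of robustness of Yatracos (1985, Section 4).

**Definition.** Estimators $\hat\rho_n$ are *robust with rate* $\gamma_n$ if there is a constant $\ell$ such that, for all $n$ and all states $\rho$,

$$\mathbb E_\rho\|\hat\rho_n-\rho\|_1\le\ell\operatorname{dist}(\rho,M)+\gamma_n.$$

**Theorem 3.** *Let $M$ be any family satisfying (9).*

(a) *If there are robust estimators with constant $\ell$ and rate $\gamma_n$, then $a_{6n}(M(t))\le8\ell t+8\gamma_n$ for all $n$ and all $t\ge0$.*

(b) *Conversely, let $0<\kappa\le1$, and suppose that $a_n(M(t))\le\ell t+Cn^{-\kappa}$ for all $n$ and all $t\ge0$. Then for every $\kappa'<\kappa$ there are robust estimators with rate $O(n^{-\kappa'})$. Their robustness constant depends only on $\ell,\kappa,\kappa'$.*

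Thus the supremum of the exponents in $[0,1]$ attainable by robust estimators is determined by equation (1) for the neighborhoods of the model.

**Proof.** Part (a) is Lemma 1 applied to $M(t)$.

For (b), fix $J$ with $\kappa J/(J+1)>\kappa'$. By (10), there is $d$ polynomial in $n$ such that $\Phi=\Phi_d$ moves no point of $M$ by more than $1/n$. Apply $\Phi$ to all copies.

Let $u$ run through $1/n,2/n,4/n,\dots$, up to the first value which is at least $2$. Let $\mathscr P_u$ consist of the states in $M(2u)$ supported on the span of $e_1,\dots,e_{d+1}$. Channels contract the trace norm. So if $\operatorname{dist}(\rho,M)\le u$, then $\Phi\rho\in\mathscr P_u$ and $\|\Phi\rho-\rho\|_1\le3u$.

Since $\mathscr P_u^{[t]}\subset M(2u+t)$, Proposition 1 applies to $\mathscr P_u$ with $b=2\ell u+Cn^{-\kappa}$. Repeat it $\lceil16\log n\rceil$ times, on separate copies for each $u$. Whenever $u\ge\operatorname{dist}(\rho,M)$, the resulting estimate $\hat\rho_u$ is within

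$$w_u=3(2\ell+2)^{J+1}(2\ell u+Cn^{-\kappa})+3u$$

of $\rho$, except with probability $n^{-2}$.

We choose $u$ by the method of Lepski (1990). Take the smallest $u$ for which the balls with centres $\hat\rho_{u'}$ and radii $w_{u'}$, $u'\ge u$, contain a common state, and report such a state.

Let $u^*$ be the first grid value not below $\operatorname{dist}(\rho,M)$. Except with probability $O(n^{-2}\log n)$, all the balls with $u'\ge u^*$ contain $\rho$. The reported state then lies in the ball of index $u^*$, and its error is at most $2w_{u^*}$. The error never exceeds $2$, and $u^*\le2\operatorname{dist}(\rho,M)+1/n$. Hence the risk is at most

$$\ell'\operatorname{dist}(\rho,M)+O(n^{-\kappa}),$$

where $\ell'$ depends only on $\ell$ and $J$. The number of copies used is $n^{1+1/J+o(1)}$, and the choice of $J$ gives the result. ∎

## 5. Some more remarks

**5.1.** Convexity cannot be dropped from Theorem 2, even for probability measures. Let $q\in[2n,4n)$ be a power of two. For a polynomial $g$ of degree at most $n$ over the field with $q$ elements, let $b(g)=\pm1$ be a balanced function of its coefficient of degree $n$. An observation consists of a sign with mean $b(g)/(4\sqrt n)$ and an independent uniform point on the graph of $g$. The loss is the error in the mean of the sign. Here $d=2q^2$.

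A set with positive least distance has two elements. They are at $L_1$ distance at least $1$, so $\chi\ge1/8$ by (2). Hence $a_n=0$ for $n\ge6$. For uniform $g$, however, $n$ points of the graph are independent of $b(g)$. Only the signs are informative, and $R_n\ge cn^{-1/2}$.

**5.2.** Our results identify the exponent of the rate. They do not give the risk within a constant, or within a power of $\log n$. The factor $\Gamma$ comes from two iterations, the one leading to (7) and the one in Proposition 1. We do not know whether it can be replaced by a power of $\log(nd)$. The dimension enters only through its logarithm, most importantly in Lemma 3. When $\log d$ is a power of $n$, Theorem 2 does not determine the exponent.

In Theorem 3 the robustness constant grows as $\kappa'$ approaches $\kappa$. We have not shown that a single constant serves for all $\kappa'<\kappa$.
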